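# The Price of Inertia in Coordination Games on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coordination games on weighted directed graphs. Each node picks a colour from its own set and earns the weight of the incoming edges from nodes of that colour, plus a bonus. Local search in these games is modelled by improvement paths, along which an indifferent player never moves. We ask what this convention costs.

Call a node *biased* if it has a bonus, more than two incoming edges, or two incoming edges of different weights. Suppose that every strongly connected component has at most two biased nodes. If indifferent players may move, then a pure Nash equilibrium can be reached from every joint strategy by polynomially many best responses. The number two is optimal.

If indifferent players stay put, then deciding weak acyclicity, or its coalitional version, is PSPACE-complete. This holds already for unweighted graphs of indegree at most two, with no bonuses and four colours. Some of these games are weakly acyclic but have a joint strategy from which every finite improvement path is exponentially long. In the same games, linearly many best responses suffice once indifferent players may move.

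## 1 Introduction

A pure Nash equilibrium is a convincing prediction only if the players can find it. The usual model of their search is an *improvement path*, in which players take turns to switch to strictly better strategies. In potential games every such path is finite [8]. In *weakly acyclic* games [13], some finite path starts at each joint strategy.

Simon and Wojtczak [10] studied these paths in coordination games on directed graphs. They constructed paths of polynomial length for weighted cycles with at most two bonus nodes, for weighted open and unweighted closed chains of cycles, and for certain cycles with cross-edges. They also conjectured that on all unweighted graphs of indegree at most two, coalitions can reach a strong equilibrium from every joint strategy.

The definition of an improvement path builds in *inertia*: a player who already has a best response may not change to another one. When ties are rare this hardly matters. In coordination games they are common, since a player may see two equally good colours among his neighbours, or none that he can use. We therefore ask: **how much of the difficulty of local search in these games is caused by inertia?** For unweighted graphs of indegree two, it accounts for the whole difference between linear paths and PSPACE-completeness.

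**Related work.** Coordination games on undirected graphs have a potential [1]. On directed graphs, deciding whether a Nash equilibrium exists is NP-complete [2]. Apt, Simon and Wojtczak [3] refined the results of [2, 10] and gave polynomial paths for cycles, open chains, acyclic graphs and games with two colours. They also exhibit a game whose equilibria are unreachable from some joint strategy. That game has nodes of indegree greater than two.

Questions about the long-run behaviour of improvement dynamics are known to be PSPACE-complete in richer models, such as graphical games [5] and weighted congestion games [7]. A player in our hardness construction can only copy one of his two neighbours, and only when he agrees with neither. Paths of best responses that allow ties appear in the work of Voorneveld [11]. The satisficing paths of [12] are a different relaxation, in which players who hold a best response still stay put.

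Our reduction starts from a problem of Goles, Montealegre, Salo and Törmä [6]. It borrows two ideas from the theory of asynchronous circuits: Muller's C-element [9] and the counting of tokens in marked graphs [4].

| Graph class | Improvement path | Best responses with ties |
|---|---|---|
| weighted cycles, at most two nodes with bonuses | O(n) [10] | O(n) [10] |
| unweighted, indegree ≤ 2, no bonuses | finite path PSPACE-complete to detect [Thm. 10]; may need length 2^Ω(n) [Thm. 11] | O(nl) [Thm. 4] |
| at most two biased nodes per strongly connected component | the same lower bounds apply | O(n(n+l)) [Thm. 4] |
| three biased nodes | equilibrium may not exist [10] | equilibrium may not exist [10] |

*Table 1: Shortest paths to a Nash equilibrium, with n nodes and l colours. The lower bounds use four colours.*

**Our contributions.** We first show that, without inertia, the threshold of two exceptional nodes that [10] found for a cycle holds in every strongly connected graph. The two nodes may have arbitrary indegrees, weights and bonuses. In particular, these games have Nash equilibria, and one can be computed in polynomial time.

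We then show that, with inertia, games with no biased node at all can simulate polynomial-space computation. So the conjecture of [10] fails, and it is PSPACE-complete to recognise the games that satisfy its conclusion. Even in those games local search can need exponential time.

**Potential applications.** A network of unidirectional rings in which each station lies on at most two rings has indegree at most two. The chains in [10] are examples. Our positive result covers every unweighted network of this kind, even with two arbitrary hubs per component. The negative results show that a protocol which always resolves ties in favour of the current choice can lose this guarantee.

**Structure of the paper.** Sections 2 and 3 give the definitions. Section 4 treats graphs with few biased nodes. Section 5 analyses a directed torus, which Section 6 uses to prove the lower bounds. Two longer proofs are in the appendix.

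## 2 Preliminaries

A ***strategic game*** gives each player $v$ a finite set of strategies and a payoff function $p_v$ on joint strategies. A strategy is a ***best response*** if it maximises the player's payoff against the strategies of the others.

A change from $s$ to $s'\ne s$ is a ***profitable deviation*** of the coalition $K=\{v : s_v\ne s'_v\}$ if $p_v(s')>p_v(s)$ for all $v\in K$. A joint strategy is a ***Nash equilibrium*** if no single player has a profitable deviation. It is a ***strong equilibrium*** if no coalition has one.

A ***c-improvement path*** is a maximal sequence of profitable deviations. An ***improvement path*** is a maximal sequence of profitable deviations of single players. A game is ***weakly acyclic*** if a finite improvement path starts at every joint strategy. It is ***c-weakly acyclic*** if the same holds for c-improvement paths.

In a ***relaxed step*** one player switches to a best response, whether or not his previous strategy was one. A ***relaxed path*** is a sequence of relaxed steps.

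## 3 Coordination games on directed graphs

Fix a set $M$ of $l$ colours and a directed graph on $n$ nodes, without self loops or parallel edges, with positive edge weights. We call $u$ a ***neighbour*** of $v$ if $u\to v$ is an edge. Each node $v$ is a player. It has a non-empty set $C(v)\subseteq M$ of strategies and non-negative integer bonuses $\beta(v,c)$. Its payoff is

$$p_v(s)=\beta(v,s_v)+\sum_{u\to v,\ s_u=s_v} w_{u\to v}.$$

A node is ***balanced*** if its bonuses are zero, it has at most two neighbours, and its incoming edges have equal weights. Otherwise it is ***biased***. A balanced node $v$ has the following property.

**(B)** If a neighbour of $v$ has a colour $c\in C(v)$, then $c$ is a best response of $v$.

A game is ***plain*** if it is unweighted, has no bonuses, and has indegree at most two. Deviations in plain games obey three rules.

**Lemma 1.** *Suppose that $v$ switches from $c$ to $c'$ in a profitable deviation of some coalition in a plain game. Then:*

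- **(R1)** *some neighbour of $v$ has colour $c'$ after the deviation;*
- **(R2)** *no neighbour of $v$ has colour $c$ both before and after it;*
- **(R3)** *if $c'$ is available to only one neighbour of $v$, then no neighbour has colour $c$ before it.*

*Proof.* The new payoff is positive, which gives (R1). If (R2) or (R3) failed, the old payoff would be at least 1 and the new payoff at most 1. ∎

## 4 Graphs with few biased nodes

We begin with two examples that limit what can be proved.

**Example 2** ([10]). Take the cycle $1\to2\to3\to1$ with all weights 2 and colour sets $\{a,b\}$, $\{a,c\}$, $\{b,c\}$. Give the three nodes a bonus of 1 for $a$, $c$ and $b$, respectively. If node 1 has colour $a$, the successive best responses of nodes 2, 3, 1 are $a,b,b$. If it has colour $b$, they are $c,c,a$. So three biased nodes can rule out a Nash equilibrium. ∎

**Example 3.** It is not enough to bound the number of biased nodes on each cycle. Take nodes $u$ and $v$ with $C(u)=\{a,c\}$ and $C(v)=\{b,d\}$. Add four nodes with colour sets $\{a,b\}$, $\{c,d\}$, $\{b,c\}$, $\{d,a\}$, each with a bonus of 1 for the colour listed first. The first two have an edge of weight 2 from $v$ and an edge of weight 1 to $u$. The last two have an edge of weight 2 from $u$ and an edge of weight 1 to $v$.

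Every simple cycle contains exactly two biased nodes. In an equilibrium, however, $s_v=b$ forces $s_u=c$, which forces $s_v=d$. Likewise $s_v=d$ forces $s_u=a$, which forces $s_v=b$. So there is no equilibrium. ∎

**Theorem 4.** *Suppose that every strongly connected component contains at most two biased nodes. Then from every joint strategy a relaxed path of length $O(n(n+l))$ leads to a Nash equilibrium. If every component contains at most one biased node, length $O(nl)$ suffices. These paths can be computed in polynomial time.*

The idea is to eliminate colours one by one, while fixing nodes that will never need to move again.

Fix a joint strategy and a set $U$ of nodes. The nodes outside $U$ keep their colours. For $v\in U$, the ***fixed payoff*** of $c\in C(v)$ is $\beta(v,c)$ plus the weight of the edges to $v$ from nodes of colour $c$ outside $U$. A ***default*** of $v$ is a colour in $C(v)$ of maximum fixed payoff.

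For $T\subseteq M$, we call $(U,T)$ a ***frame*** if $T$ contains the current colour and at least one default of every node in $U$. A step *within the frame* moves a node of $U$ to a colour in $T$. A node outside $U$ is ***safe*** if its colour is a best response however $U$ is coloured from $T$. We use two facts.

**(F1)** Removing nodes from $U$ leaves a frame, because only colours in $T$ gain fixed payoff.

**(F2)** Suppose that $T'$ contains a default of $v\in U$ and the colours of all neighbours of $v$ in $U$. Then $v$ has a best response in $T'$, because a colour outside $T'$ earns only its fixed payoff. In particular, $v$ always has a best response in $T$.

A colour $c\in T$ is ***needed*** if some biased node in $U$ has colour $c$, or has $c$ as its only default in $T$. A frame is ***reduced*** if all its colours are needed. A reduced frame with $q$ biased nodes has at most $2q$ colours.

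**Lemma 5.** *Let $(U,T)$ be a frame. By at most $|U|(|T|+1)$ relaxed steps of balanced nodes within it, we can reach a reduced frame $(U',T')$ with $U'\subseteq U$ and $T'\subseteq T$, in which the nodes of $U\setminus U'$ are balanced and safe. If $(U,T)$ was not reduced, then $|U'|+|T'|<|U|+|T|$.*

*Proof.* While the frame is not reduced, perform the first applicable operation below.

(a) *Some balanced $v\in U$ has a neighbour outside $U$ whose colour lies in $C(v)$.* Then every default of $v$ is the colour of such a neighbour. Let $v$ take a default in $T$, and remove $v$ from $U$. By (B), any switch made is a relaxed step and $v$ is safe.

(b) *Some balanced $v\in U$ has $|C(v)\cap T|=1$.* Remove $v$ from $U$. Since (a) does not apply, its other colours earn 0 however $U$ is coloured from $T$. So $v$ is safe.

(c) *Some balanced nodes of $U$ form a unicoloured cycle.* Remove them from $U$. They are safe by (B).

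(d) *Otherwise*, choose a colour $c\in T$ that is not needed. The nodes of $U$ with colour $c$ are balanced and induce an acyclic graph. Since (a) and (b) do not apply, each balanced node of $U$ has a colour in $T\setminus\{c\}$, and all its colours are defaults.

Visit the nodes of colour $c$ in $U$ in topological order. When a node is visited, none of its neighbours in $U$ has colour $c$. By (F2) it can switch to a best response in $T\setminus\{c\}$. Afterwards delete $c$ from $T$. The result is a frame because $c$ was not needed.

Each operation decreases $|U|+|T|$ and keeps safe nodes safe. Operation (a) uses at most one step per node, and (d) at most $|U|$ steps per colour. ∎

The next lemma is the standard argument for two colours, see [3].

**Lemma 6.** *In a frame with $T\subseteq\{e,d\}$, at most $2|U|$ relaxed steps within the frame give every node of $U$ a best response. All switches to $e$ can be made before all switches to $d$.*

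*Proof.* While some node of $U$ has colour $d$ and is not playing a best response, switch it to $e$. Then do the same with the colours exchanged. These are relaxed steps by (F2). A node for which $d$ is a best response keeps this property when other nodes switch to $d$. Hence all nodes of $U$ play best responses at the end. ∎

With two biased nodes, a reduced frame may still have three or four colours. The following lemma lets us shrink it further.

**Lemma 7.** *Let $(U,T)$ be a frame with exactly two biased nodes $x,y$, and let $c\in T$. By $O(|U||T|)$ relaxed steps within the frame, we can ensure that either all nodes of $U$ play best responses, or neither $x$ nor $y$ has colour $c$.*

*Proof.* Suppose first that both have colour $c$. Apply Lemma 5 to the frame $(U\setminus\{x,y\},T)$. The resulting frame has no colours, hence no nodes, so all nodes of $U\setminus\{x,y\}$ now play best responses. If $x$ and $y$ do as well, we are done. Otherwise one of them can leave $c$ for a best response in $T$.

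We may therefore assume that $x$ has colour $c$ and $y$ has a colour $e\ne c$. Apply Lemma 5 to $(U\setminus\{x\},T)$. Node $y$ does not move, and the remaining colours lie in $\{e,d\}$ for some $d$. Now apply Lemma 6. Let $s'$ be the joint strategy after the switches to $e$, and let $s''$ be the final one.

In $s''$ every node of $U\setminus\{x\}$ plays a best response. If $x$ does too, we are done. Otherwise there are two cases.

- If $s''_y\ne c$, let $x$ switch to a best response in $T$. Now neither node has colour $c$.
- If $s''_y=c$, then $d=c$, so $s''$ arises from $s'$ by switches to $c$. Hence $c$ was not a best response of $x$ in $s'$ either. Moreover $s'_y=e$. We stop at $s'$ instead and let $x$ switch there. ∎

*Proof of Theorem 4.* We treat the components in topological order. Moves in a component do not affect payoffs in earlier ones.

For a component $H$, apply Lemma 5 to the frame $(H,M)$, using $O(|H|l)$ steps. We obtain a reduced frame $(U,T)$ with $|T|\le4$, in which all nodes of $H\setminus U$ are safe. If $|T|\le2$, Lemma 6 finishes the component. This is always the case when $H$ has at most one biased node.

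If $|T|\ge3$, choose $c\in T$ such that both biased nodes have a default in $T\setminus\{c\}$, and apply Lemma 7. Either the component is finished, or $c$ is no longer needed in $(U,T)$. In the latter case Lemma 5 gives a reduced frame with smaller $|U|+|T|$, and we repeat. There are at most $|H|+4$ repetitions, each of $O(|H|)$ steps.

Summing over the components gives the bounds. Every choice above can be made in polynomial time. ∎

## 5 A directed torus

From now on all games are plain and use the colours $0,1,2,*$. Arithmetic on $0,1,2$ is modulo 3. A ***step*** is a profitable deviation of any coalition, and a ***run*** is a sequence of steps. Both improvement paths and c-improvement paths are runs.

Let $u\to v$ be an edge whose ends have two colours each. It is ***tight*** if $C(u)=C(v)$, or if $C(u)\cap C(v)$ is a single colour that is available to no other neighbour of $v$.

Fix a colour shared by the ends of a tight edge. The edge is ***marked*** if exactly one end currently has that colour. When $C(u)=C(v)$, this just means that the ends have different colours. A step changes whether the edge is marked exactly when one of its ends moves and the other does not.

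**Lemma 8.** *Let $u\to v$ be tight. If $v$ moves in a step and $u$ does not, then the edge is marked before the step and unmarked after it. Hence, if $u$ moves finitely often in a run, so does $v$.*

*Proof.* Suppose that the edge is unmarked before the step. If $u$ and $v$ have the same colour, the move violates (R2). Otherwise they share exactly one colour and neither has it. Then $v$ switches to that colour, violating (R1). For the last claim, $v$ can move at most once after $u$ has stopped. ∎

Consider the cyclic word

$$(\gamma_0,\dots,\gamma_6)=(*,0,1,*,2,0,1),$$

in which any three consecutive letters are distinct. The ***torus*** has a node $(p,q)$ for all $p,q\in\mathbb Z_7$. This node has colour set $\{\gamma_q,\gamma_{q+1}\}$ and neighbours $(p-1,q-1)$ and $(p-1,q+1)$. It shares only $\gamma_q$ with the first neighbour and only $\gamma_{q+1}$ with the second. So it moves only when one neighbour has abandoned its colour and the other offers the alternative, like a C-element.

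Subdivide the edge $(0,0)\to(1,1)$ by a node $h$ with colour set $\{0,*\}$. We count $h$ as part of the torus. Its second neighbour is a node $z$ outside the torus, with colour set $\{0,1\}$.

The torus is strongly connected, and all its edges are tight. Write $o_0=(0,0)$, $o_1=(0,2)$ and $o_2=(0,3)$, so that $C(o_j)=\{j,*\}$.

In the ***standard colouring***, node $(p,q)$ has colour $\gamma_q$ for $p=0,2,4,6$ and colour $\gamma_{q+1}$ for $p=1,3,5$. Node $h$ has the colour of $(0,0)$.

**Lemma 9.** *(i) If one node of the torus moves finitely often in a run, then all its nodes do.*

*(ii) If a run starts with the standard colouring of the torus, then it contains no Nash equilibrium in which $z$ has colour 1.*

*Proof.* Part (i) follows from Lemma 8 and strong connectivity.

For (ii), the edges marked initially are those from layer $p=6$ to layer $p=0$. So every cycle of the torus has a marked edge. Also, every edge lies on a cycle with exactly one marked edge, namely its diagonal in direction $(1,1)$ or $(1,-1)$.

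We show by induction that each step preserves the number of marked edges on every cycle. Let $K$ be the set of torus nodes that move. By Lemma 8, the torus edges entering $K$ are marked and become unmarked. An edge leaving $K$ is unmarked before the step, because it lies on a cycle with one mark and that cycle also enters $K$. So it becomes marked. Each cycle enters $K$ as often as it leaves, which proves the claim.

The unmarked edges therefore always form an acyclic graph. Hence some node has all its incoming torus edges marked. If $z$ has colour 1, this node has payoff 0 and obtains payoff 1 by switching. ∎

## 6 Graphs of indegree two

By Theorem 4, every plain game with four colours has a relaxed path of length $O(n)$ from every joint strategy to a Nash equilibrium. Improvement paths behave very differently.

**Theorem 10.** *For plain games with four colours, deciding weak acyclicity is PSPACE-complete, and so is deciding c-weak acyclicity. The same holds for deciding whether a finite improvement path, or a finite c-improvement path, starts at a given joint strategy.*

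**Theorem 11.** *There are plain games with four colours and arbitrarily large $n$ that are weakly acyclic and c-weakly acyclic, but have a joint strategy from which every finite improvement path and every finite c-improvement path has length $2^{\Omega(n)}$.*

A ***monotone system*** consists of formulas $f_1,\dots,f_N$ in the variables $x_1,\dots,x_N$, and a set $X^0\subseteq\{1,\dots,N\}$. Each formula is a disjunction of one or two *terms*, and each term is a conjunction of one or two variables. We identify a truth assignment with the set of indices of its true variables, and put

$$X^{t+1}=\{i : f_i \text{ holds in } X^t\}.$$

The system ***accepts*** if $1\in X^t$ for some $t$. Deciding acceptance is PSPACE-complete, already when each $f_i$ is a single AND or OR gate with at most two inputs [6, Lemma 9].

We turn a monotone system into a plain game with $O(N)$ nodes. Three *stages* pass a truth assignment around. A *ring* forces each stage to be emptied before it is reused, and the torus supplies the colours. A *selector* allows the computation to be restarted, which is how we handle arbitrary initial joint strategies. Acceptance lets $z$ stop the torus.

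**Stages.** Introduce a further variable $x_0$. For $1\le i\le N$, the $i$-th formula of stage $j$ is as follows.

- In stage 0 it is $x_i\vee x_0$ if $i\in X^0$, and $x_i$ otherwise.
- In stage 1 it is $f_i$.
- In stage 2 it is $x_i$.

Stage $j$ has the nodes below, with one term node and one buffer for each occurrence of a term. A node of stage $j$ is ***active*** if it has colour $j$.

| Node | Colours | Neighbours |
|---|---|---|
| register $r_{j,i}$, $1\le i\le N$ | $j,\ j+1$ | $y_{j-1,i}$, and $k_j$ if $j\neq0$ or $\chi$ if $j=0$ |
| register $r_{0,0}$ (stage 0 only) | $0,\ 1$ | $\nu,\ k_0$ |
| term node | $j,\ j+1$ | the registers $r_{j,i}$ with $x_i$ in the term |
| buffer | $j,\ j+2,\ *$ | its term node, $o_{j+2}$ |
| output $y_{j,i}$, $1\le i\le N$ | $j,\ j+2$ | the buffers of the $i$-th formula |

The only neighbour of $z$ is $y_{0,1}$.

**Selector.** It has three nodes.

| Node | Colours | Neighbours |
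|---|---|---|
| $\mu$ | $1,\ *$ | $k_0,\ o_0$ |
| $\chi$ | $0,\ 1,\ *$ | $k_0,\ \mu$ |
| $\nu$ | $1,\ *$ | $\chi$ |

**Ring.** This is a directed cycle made of sections 0, 2 and 1, in that order. Section $j$ consists of the nodes below, in the order listed. Each has its ring predecessor as one neighbour.

| Node | Colours | Second neighbour |
|---|---|---|
| gate $k_j$ | $j,\ j+1$ | $o_j$ |
| checker $k'$ (section 0 only) | $0,\ 1$ | $\chi$ |
| $a_j$ | $j,\ *$ | $o_{j+1}$ |
| three checkers (section 2 only) | $2,\ *$ | $\mu,\chi,\nu$, respectively |
| one checker for each node $g$ of stage $j$ | $j,\ *$ | $g$ |

In the last row, the checkers of registers come first, followed by those of term nodes, buffers and outputs. All ring edges are tight, and so is each edge $o_{j+1}\to a_j$. Gate $j$ is ***open*** if $k_j$ has colour $j$, and ***closed*** otherwise.

**The joint strategy $s^0$.** The torus has its standard colouring. The nodes $z,\mu,\chi,\nu,k_0,k'$ have colour 1. Node $k_1$ and all of section 2 have colour 2, and the other ring nodes have colour $*$. In stage $j$, registers and term nodes have colour $j+1$, while buffers and outputs have colour $j+2$.

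We establish three properties of this game.

**Lemma 12.** *A run from any joint strategy is finite if the torus moves only finitely often in it. This is the case if $z$ ever has colour 0.*

*Proof.* By Lemma 8, the nodes $a_j$, and then all ring nodes, move finitely often. A node whose neighbours have stopped moves finitely often, since each move raises its payoff. This applies to $\mu$, $\chi$ and $\nu$ in turn.

A register of stage $j$ has only one neighbour to which $j$ is available, namely $k_j$ or $\chi$. Once that neighbour has stopped, the register moves at most once, by (R1) and (R2). The term nodes, buffers, outputs and $z$ then stop in turn.

If $z$ has colour 0, it keeps it by (R1). Then $h$ cannot leave colour 0, by (R2). So $h$ moves finitely often, and Lemma 9(i) applies. ∎

**Lemma 13.** *If $z$ takes colour 0 within the first $L$ steps of a run from $s^0$, then $1\in X^t$ for some $t<L$.*

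The ring nodes must move in cyclic order, and the checkers ensure that a stage is empty when its gate reopens. The selector lets stage 0 either continue or restart, but not both. So assignments from different times are never mixed. The full proof is in the appendix.

**Lemma 14.** *If the system accepts, then the game is weakly acyclic and c-weakly acyclic.*

From any joint strategy we empty the stages, restart, and simulate the system until $z$ can switch. If the torus stops earlier, Lemma 12 applies. This proof is also in the appendix.

*Proof of Theorem 10.* A path to an equilibrium can be guessed step by step in polynomial space, and all starting points can be tried in turn. So all four problems are in PSPACE, by Savitch's theorem.

If the system accepts, all four answers are positive by Lemma 14, taking $s^0$ as the given joint strategy. If it does not, then by Lemma 13 node $z$ keeps colour 1 in every run from $s^0$. By Lemma 9(ii), no such run reaches a Nash equilibrium, so all four answers are negative. ∎

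*Proof of Theorem 11.* Consider the counter with bits $b_1,\dots,b_m$ and carries $c_1,\dots,c_{m+1}$, updated simultaneously by

$$c_1\leftarrow c_1,\qquad b_i\leftarrow b_i\oplus c_i,\qquad c_{i+1}\leftarrow b_i\wedge c_i .$$

Initially only $c_1$ is true. The carry $c_{i+1}$ is true exactly after every second time that $c_i$ is true. So $c_{m+1}$ eventually becomes true, but not before time $2^m$.

Add a variable for the negation of each bit and each carry. Every update then has at most two terms of at most two variables. This gives a monotone system with $N=4m+2$, in which we take $c_{m+1}$ as $x_1$.

Its game has $\Theta(m)$ nodes, and it is weakly acyclic and c-weakly acyclic by Lemma 14. By Lemmas 9(ii) and 13, every run from $s^0$ to a Nash equilibrium has more than $2^m$ steps. ∎

## 7 Conclusions

In plain games with four colours, a Nash equilibrium is always linearly many best responses away. If indifferent players refuse to move, the distance can become exponential or infinite, and deciding whether it is finite is PSPACE-complete. When they are willing to move, polynomial paths exist even with two arbitrary nodes in each strongly connected component.

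Theorem 4 provides a particular schedule that stops at an equilibrium. It gives no polynomial bound for randomly chosen relaxed steps, and it would be interesting to know whether one holds. We also leave open whether Theorems 10 and 11 hold with three colours. With two colours, short improvement and c-improvement paths always exist [3].

## Appendix – Graphs of indegree two

### Proof of Lemma 13

Fix a run from $s^0$.

**The order of the ring moves.** Initially the only marked ring edge is the one entering $k_0$. By Lemma 8, the ring nodes that move in a step form a segment starting at the head of the marked edge. Afterwards there is again exactly one mark, just after that segment. So the ring nodes move in cyclic order, possibly several at a time. The following events repeat.

1. Gate 0 opens, and the rest of section 0 takes colour 0.
2. Gate 2 closes, and the rest of section 2 leaves colour 2.
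3. Gate 1 opens, and the rest of section 1 takes colour 1.
4. Gate 0 closes, and the rest of section 0 leaves colour 0.
5. Gate 2 opens, and the rest of section 2 leaves $*$ for colour 2.
6. Gate 1 closes, and the rest of section 1 leaves colour 1.

By (R3), a gate cannot open in the same step in which its ring predecessor moves. Likewise $a_j$ cannot leave colour $j$ in the same step as its predecessor.

**Claim 1.** *Just before gate $j$ opens, stage $j$ has no active node. For $j=0$, the nodes $\mu,\chi,\nu$ also have colour 1 at that moment.*

Before the first opening of gate 0, the selector cannot move. No node of stage 0 or 1 can become active before its gate first opens, by (R1). Gate 2 is open initially, but it closes before any output of stage 1 is active. So by (R1) and (R3), stage 2 also has no active node before its gate first opens.

For later openings we use the following observation. Let $g_1,\dots,g_m$ be nodes and $c$ a colour. Suppose that, during some interval of the run:

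- each $g_i$ can switch to $c$ only in a step after which some earlier node of the list has colour $c$;
- the checkers of $g_1,\dots,g_m$ leave colour $c$ in this order, possibly several at a time.

Then $g_i$ does not have colour $c$ after the step in which its checker leaves $c$, nor later in the interval. Indeed, by induction on $i$, it cannot switch to $c$ in that step or later. By (R2) applied to its checker, it cannot keep $c$ through that step either.

Take the interval from the step that closes gate $j$ until just before the gate reopens. Apply the observation with $c=j$ to the nodes of stage $j$, in the order of their checkers. For $j=0$, put $\chi$ first, with checker $k'$. The first condition follows from (R1), since $k_j$ is closed after every step of the interval. So stage $j$ has no active node at the end. For $j=0$, moreover, $\chi$ does not have colour 0 from the time $k'$ leaves 0 until the gate reopens.

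Finally, apply the observation with $c=*$ to $\mu,\chi,\nu$ and their checkers in section 2. Use the interval for gate 0 without the closing step. In it, $\mu$ cannot switch to $*$, by (R3). The three checkers leave $*$ within this interval, because $a_0$ moves strictly after the closing step. This proves Claim 1.

A ***session*** of stage $j$ consists of the steps from one opening of gate $j$ up to, but excluding, the next.

**Claim 2.** *If $r_{0,0}$ becomes active in a session of stage 0, then no other register of stage 0 does so in that session.*

When $r_{0,0}$ becomes active, gate 0 is open after the step, by (R1). Node $\nu$ has colour $*$ before the step, by (R3). By Claim 1 and (R1), node $\chi$ therefore took colour $*$ earlier in the session, in a step after which $\mu$ had colour $*$.

Before that step, $\chi$ did not have colour 0 in this session, since by (R2) the open gate would have kept it there. After that step, and while the gate is open, $\mu$ keeps $*$ by (R1), so $\chi$ keeps $*$ by (R2). Once the gate is closed, $\chi$ cannot take colour 0, by (R1).

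So $\chi$ never has colour 0 in the session. Claim 2 follows from (R1).

**The simulation.** For a session of stage $j$, let $B$ be the set of indices of the registers that become active in it. Let $A$ be the corresponding set for the outputs.

The session starts with no active node. By (R2), a term node becomes active only if each of its registers is active before or after that step. By (R1), a buffer becomes active only if its term node is active afterwards, and an output only if one of its buffers is. Hence, for every $i\in A$, the $i$-th formula of the stage holds in $B$.

Now suppose that $r_{j,i}$ with $i\ge1$ becomes active. By (R3), $y_{j-1,i}$ is active before the step. By (R1), after the step gate $j$ is still open if $j\neq0$, and $\chi$ has colour 0 if $j=0$. In the latter case $k'$ has not yet left 0 in this session. In both cases, the order of the ring moves shows that gate $j-1$ has not opened since gate $j$ did. So $i$ belongs to the set $A$ of the session of stage $j-1$ that was under way when gate $j$ opened.

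We show by induction that the $q$-th session of stage 0 has $A\subseteq X^t$ for some $t<q$. In the first session $B\subseteq\{0\}$, so $A\subseteq X^0$. If the $q$-th session has $A\subseteq X^t$, then by monotonicity the following sessions of stages 1 and 2 have $A\subseteq X^{t+1}$. By Claim 2, the next session of stage 0 has $B\subseteq X^{t+1}$ or $B=\{0\}$. So it has $A\subseteq X^{t+1}$ or $A\subseteq X^0$.

By (R1), $z$ takes colour 0 only when $y_{0,1}$ is active. At most $L$ sessions of stage 0 begin in $L$ steps, so $1\in X^t$ for some $t<L$. ∎

### Proof of Lemma 14

Fix any joint strategy. We construct both kinds of path by one argument. An *allowed* step is a step of a single player in the case of improvement paths, and any step in the case of c-improvement paths.

If $z$ has colour 0, Lemma 12 applies. So assume that it has colour 1. As long as this holds, payoffs in the torus depend only on the colours in the torus.

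To *set* $o_j$ to one of its two colours, perform allowed steps inside the torus until it has that colour. By Lemma 9(i), this can fail only if the torus reaches a colouring with no allowed step. In that event, continue with arbitrary allowed steps for as long as possible. Either $z$ eventually takes colour 0, or the torus never moves again. The path is then finite by Lemma 12. We may therefore assume that setting always succeeds.

We define two kinds of phase. A node that already has the requested colour is skipped. Every other move below is made by a single player and raises his payoff from 0.

**Phase $E_j$**, which requires gate $j$ to be open.

1. If $j=0$, set $o_0$ to $*$ and move $\mu$ to $*$. Then, if $\chi$ has colour 1, move it to 0 or to $*$, as we choose. If $\chi$ now has colour $*$, move $\nu$ to $*$.
2. Activate every register of stage $j$ that has a neighbour of colour $j$ and none of colour $j+1$. Activate every term node whose registers are all active.
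3. Activate the buffer of each active term node, after setting $o_{j+2}$ to a colour different from that of the buffer.
4. Set $o_{j+2}$ to $*$ and move the inactive buffers to $*$. Activate every output that has an active buffer. Then set $o_{j+2}$ to $j+2$ and move the inactive buffers to $j+2$.
5. If $j=0$, move $k'$ to 0. Set $o_{j+1}$ to $j+1$. Move $a_j$ and the checkers after it to colour $j$, in order.
6. Set $o_{j-1}$ to $*$ and move $k_{j-1}$ to $j$. Gate $j-1$ is now closed.

The checkers in item 5 can leave $*$ because no node of stage $j$ has that colour. For $j=2$ we also need that $\mu,\chi,\nu$ do not have colour $*$, which the order of the phases will ensure.

**Phase $D_j$**, which requires gate $j$ to be closed.

1. If $j=0$, set $o_0$ to 0 and move $\mu,\chi,\nu,k'$ to colour 1, in order.
2. Move the registers of stage $j$, and then its term nodes, to $j+1$.
3. Set $o_{j+2}$ to $j+2$. Move the buffers, and then the outputs, to $j+2$.
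4. Set $o_{j+1}$ to $*$. Move $a_j$ and the checkers after it to $*$, in order.
5. Set $o_{j-1}$ to $j-1$ and move $k_{j-1}$ to $j-1$. Gate $j-1$ is now open.

Perform the phases in the cyclic order

$$E_0,\ D_2,\ E_1,\ D_0,\ E_2,\ D_1 .$$

Start with $E_0$ if gate 0 is open, and with $D_0$ otherwise. Each phase puts the next gate in the required state. Phase $E_2$ always comes directly after $D_0$, so $\mu,\chi,\nu$ have colour 1 during it.

Once $D_0$ has been performed, $\chi$ has colour 1 at the start of every phase $E_0$. In the first such phase, choose $*$ for $\chi$. This activates $r_{0,0}$, and hence every $y_{0,i}$ with $i\in X^0$. In all later phases $E_0$, choose 0.

The outputs activated in $E_j$ are not moved until $D_j$, which comes after $E_{j+1}$. So if a phase $E_0$ leaves $y_{0,i}$ active for all $i\in X^t$, then the next phase $E_0$ does so for all $i\in X^{t+1}$.

Since the system accepts, $y_{0,1}$ eventually becomes active. Let $z$ switch to colour 0, and continue with arbitrary allowed steps for as long as possible. The resulting path is finite by Lemma 12. ∎
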